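# Nonvanishing Exponential Sums for Dynamic Structure Estimation: a Characterization by Porosity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohnishi, Ishikawa, Kuroki and Ikeda estimate eigenvalues from bandit feedback by weighting the rewards with the phases of a Weyl sum. The noise cancels, while the sum remains large at every $L$-th root of unity. We ask which other sets $E$ of eigenvalue angles possess such weights. Call a sequence *steady* on $E$ if, like Weyl's, it has partial sums that grow polynomially and vary slowly there. We prove that a compact set admits a steady sequence if and only if it is porous. In that case, one sequence of fourth roots of unity has partial sums of exact order $N/\sqrt{m(N)}$ on all of $E$ for all large $N$, where $m(N)$ is the covering number of $E$ at scale $1/N$. This order is optimal even among weights designed for a single $N$. Without assuming steadiness, we exhibit a countable compact set on which no bounded sequence stays uniformly above the noise level. As an application, we extend eigenvalue estimation by running sums to nonperiodic systems.

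## 1 Introduction

Averaging a noisy trajectory removes the noise, but it also removes the oscillations that describe the dynamics. Ohnishi et al. (2024) resolve this conflict for nearly periodic linear systems by using the weights $\exp(2\pi i j^2/4L)$, where $L$ is a known period. The resulting Weyl sum has order $N/\sqrt L$ at every possible eigenvalue, whereas the noise has order $\sqrt N$. The weights depend neither on which eigenvalues occur nor on when the learner stops.

These weights are periodic, so their sums are bounded at each irrational angle. Ohnishi et al. leave irrational angles as future work. We treat the weights themselves as the unknown and ask: *on which sets of angles can a single exponential sum remain nonvanishing at all times, and how large can it be?*

**Running sums in bandit feedback.** At time $t$, a learner pulls a unit vector $x_t\in\mathbb R^d$ and observes
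$$r_t=x_t^\top M^t\theta+\eta_t,$$
where $M$ and $\theta$ are unknown. If successive cycles of rewards are added with weights $w_0,w_1,\dots$, then a mode that turns by the angle $2\pi x$ per cycle is multiplied by
$$S_N(x)=\sum_{0\le j<N}w_j\,e(jx),\qquad e(z):=\exp(2\pi iz).$$
The learner knows only that $x$ belongs to a set $E\subset\mathbb T:=\mathbb R/\mathbb Z$.

**Our contributions.** First, we show that sequences behaving like Weyl's exist exactly on porous sets, and that they can attain the optimal size at all times simultaneously (Theorem 5.6). Second, we prove an obstruction valid for every bounded sequence (Theorem 5.7). It shows that covering numbers do not decide the question. It also shows that no sequence works at all Liouville angles, although one sequence works at all badly approximable angles of a given type. Third, we derive an eigenvalue estimator that needs no periodicity (Theorem 5.9).

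**Technical ideas and challenges.**

- As $S_N$ grows, its zeros must cross the circle. We steer every crossing into a gap of $E$ by a small perturbation made in advance.
- Such a perturbation exists if the values $S_N(x)$, $x\in E$, sweep out a small area. We arrange this by serving nearby parts of $E$ at different times.
- To bound the weights without losing a logarithm, we prove a balancing lemma that controls all partial sums on $E$.
- The negative results use a local form of Jensen's formula: growth on an arc requires winding along that arc.

**Notations.** Throughout, $E\subset\mathbb T$ is nonempty and compact, and $\|x\|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$. For real $n\ge1$, let $m(n)$ be the least number of closed arcs of length $1/n$ covering $E$, and put
$$a(n):=n/\sqrt{m(n)}.$$
For $n\le n'$ we have $m(n)\le m(n')\le 2(n'/n)m(n)$, and hence
$$\sqrt{n'/(2n)}\le a(n')/a(n)\le n'/n. \tag{1.1}$$
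We write $S_N[u]$ for the partial sums of a sequence $u$, and $S[u]$ for the complete sum when $u$ has finite support. We set $\|u\|_E:=\sup_{N}\max_{x\in E}|S_N[u](x)|$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the porosity constant $\nu$ defined below.

## 2 Motivations

### 2.1 Theoretical motivation

The lower bound for the Weyl sum comes from the evaluation of a Gauss sum. One may wonder whether nonvanishing is therefore an arithmetic phenomenon. Our answer is that it is geometric: what matters is whether $E$ has gaps at every location and scale.

### 2.2 Practical motivation

An estimator built from running sums stores a fixed number of accumulators and can be read at any time. With weights in $\{\pm1,\pm i\}$, each update is a single addition or subtraction. It is useful to know what prior information about the spectrum makes so simple a device possible.

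## 3 Related work

The closest work is that of Ohnishi et al. (2024), which treats $E=\frac1L\mathbb Z/\mathbb Z$. We use their sampling schedule and their matrix estimator.

For one length at a time and $E=\mathbb T$, our question is the flat polynomial problem. It was solved by Kahane (1980) for unimodular coefficients and by Balister et al. (2020) for signs. A recent preprint obtains ultraflat polynomials with signs (OpenAI, 2026). In these results the coefficients are chosen anew for each length. For a fixed infinite unimodular sequence, Erdélyi (2025) proved that the partial sums cannot be ultraflat on the circle. Theorem 5.7 excludes every lower bound $N^\beta$, $\beta>0$, on every arc. On the whole circle such a statement follows quickly from Rouché's theorem and Jensen's formula. Our task is to localize that argument to arcs and to sets of measure zero.

Aubry (2006) and Bayart and Heurteaux (2012, 2019) relate the growth exponents of partial sums of $L^p$ Fourier series to Hausdorff and packing dimensions. They constrain a norm of the function rather than each coefficient. To our knowledge, neither optimal two-sided bounds for all partial sums on a fractal nor the role of porosity has appeared before.

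Several of our tools are borrowed. Balister et al. push a polynomial away from zero on separated arcs, in directions chosen by discrepancy theory. Serving different frequencies at different times is the principle behind quadratic phases. Lemma 5.3 combines the truncation idea of de Leeuw, Kahane and Katznelson (1977) with partial colouring (Spencer, 1985) in the Gaussian form of Giannopoulos (1997). The perturbation step is a quantitative Sard argument in the spirit of Donaldson (1996).

## 4 Problem definition

### 4.1 Porous sets

**Definition 4.1 (Porous set).** Let $\nu\in(0,1)$. The set $E$ is *$\nu$-porous* if every arc $I$ contains an open arc of length $\nu|I|$ disjoint from $E$. It is *porous* if this holds for some $\nu$.

**Example 4.1.** Finite sets and the middle-$\alpha$ Cantor sets are porous. For $b\in(0,1)$, so is
$$\mathrm{Bad}(b):=\{x:\ \|qx\|_{\mathbb T}\ge b/q\ \text{ for all integers } q\ge1\}.$$
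Indeed, suppose that $x\in\mathrm{Bad}(b)$ lies in the middle third of $I$, and put $Q=\lceil\sqrt{6/(b|I|)}\,\rceil$. Dirichlet's theorem gives $q\le Q$ with $|qx-p|\le1/Q$. Then $q\ge bQ$, so $|x-p/q|\le|I|/6$. The open arc of radius $b/Q^2\ge b^2|I|/24$ about $p/q$ lies in $I$ and misses $\mathrm{Bad}(b)$.

We record some standard consequences of porosity.

**Lemma 4.1.** *Let $E$ be $\nu$-porous. There is $s\in(0,1)$, depending only on $\nu$, for which the following hold.*

1. *If $0<r\le\ell\le1$, the part of $E$ in an arc of length $\ell$ is covered by $C(\ell/r)^s$ arcs of length $r$. In particular, $a(N)\ge cN^{1-s/2}$.*
2. *For $n\ge1$, there is a family $\mathcal I_n$ of at most $Cm(n)$ disjoint open arcs covering $E$. Each meets $E$, has length in $[c/n,1/n]$, and has endpoints at distance at least $\nu/(6n)$ from $E$.*
3. *The union $U_n$ of these arcs satisfies $|U_n\cap(x-r,x+r)|\le Cn^{s-1}r^s$ for all $x$ and all $r>0$.*

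*Proof.* If an arc is cut into $k=\lceil3/\nu\rceil$ equal pieces, one piece misses $E$. Iterating gives (1) with $s=\log(k-1)/\log k$.

For (2), divide $\mathbb T$ into $\lceil2n\rceil$ equal arcs. In each, mark the midpoint of the gap provided by porosity. Cut $\mathbb T$ at the marked points and keep the pieces that meet $E$. Their lengths lie in $[\nu/(3n),1/n]$, so an arc of length $1/n$ meets at most $C$ of them.

Statement (3) is trivial for $r\le1/n$. For larger $r$ it follows from (1), since $U_n$ lies within $1/n$ of $E$. ∎

### 4.2 Steady sequences

**Definition 4.2 (Steady sequence).** A complex sequence is *steady on $E$* if there are integers $N_0,\Lambda\ge2$ such that, for all $x\in E$ and $N\ge N_0$,
$$|S_{\Lambda N}(x)|\ge2|S_N(x)|>0 \tag{4.1}$$
and
$$|S_{N'}(x)-S_N(x)|\le\tfrac12|S_N(x)|\qquad(N\le N'\le N+N/\Lambda). \tag{4.2}$$

The first condition says that the signal keeps growing. The second says that a slightly later reading gives a similar value. The definition does not require bounded weights, or comparable sizes at different points of $E$.

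**Example 4.2.** For $w_j=e(j^2/4L)$ and $x\in\frac1L\mathbb Z$, the Gauss sum gives $S_N(x)=g_xN+O(L)$ with $|g_x|=(2L)^{-1/2}$. Thus the Weyl weights are steady on $\frac1L\mathbb Z/\mathbb Z$, and their sums have order $a(N)$.

The large sieve shows that $a(N)$ is a ceiling for every set.

**Proposition 4.2.** *If $|w_j|\le1$, then $\min_E|S_N|\le\sqrt3\,a(N)$ for every $N$.*

*Proof.* A maximal $1/(2N)$-separated subset of $E$ has at least $m(N)$ points. For $\delta$-separated points $x_k$, the large sieve (Montgomery and Vaughan, 1973) states that $\sum_k|S_N(x_k)|^2\le(N+\delta^{-1})\sum_{j<N}|w_j|^2$. Here the right side is at most $3N^2$. ∎

### 4.3 Problem setting

The following assumptions are used only for eigenvalue estimation.

**Assumption 1 (Noise).** Conditionally on the past and on the arms, each $\eta_t$ is centred and $R$-sub-Gaussian.

**Assumption 2 (Dynamics).** The trajectory $(M^t\theta)$ is bounded. By the Jordan decomposition, it equals $\sum_{b=1}^{d_0}e(t\alpha_b)\theta_b$ plus an exponentially decaying term. Here the $\alpha_b\in\mathbb T$ are distinct and the $\theta_b$ are eigenvectors. We assume that $2d^2\alpha_b\in E$ for every $b$.

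We address three questions.

- Which sets admit a steady sequence?
- Can one sequence reach the ceiling $a(N)$ for all large $N$?
- If steadiness is not required, is a small set $E$ enough for a sum to stay above $\sqrt N$?

## 5 Algorithms and theory

### 5.1 Construction of the weights

We first compare a sum at two nearby points.

**Lemma 5.1.** *For real $x$ and complex $h$ with $\operatorname{Im}h\ge0$,*
$$|S_N(x+h)-S_N(x)|\le4\pi N|h|\max_{t\le N}|S_t(x)|.$$

*Proof.* On $0\le j<N$, both the maximum modulus and the total variation of $e(jh)-1$ are at most $2\pi N|h|$. Sum by parts. ∎

Fix a smooth even function $\chi$ supported in $(-1,1)$, with $\chi(0)=1$ and $\hat\chi\ge0$. By Poisson summation, the kernel $\Phi_H(x):=\sum_j\chi(j/H)e(jx)$ is nonnegative and has integral one. For every $q>0$, it satisfies
$$\int_{\|x\|_{\mathbb T}\ge r}\Phi_H\le C_q(Hr)^{-q}. \tag{5.1}$$

**Definition 5.1 (Packet).** For an arc $I$ and integers $T\ge H\ge1$, define
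$$v^{I,H,T}_j:=\chi\Big(\frac{j-T}H\Big)\int_Ie(-(j-T)y)\,dy.$$

This sequence is supported in $(T-H,T+H)$ and is bounded by $|I|$. Its complete sum is $e(Tx)(\Phi_H*1_I)(x)$.

**Lemma 5.2.** *Let $E$ be $\nu$-porous and let $\mathcal J\subset\mathcal I_n$. Put $v=\sum_{I\in\mathcal J}c_Iv^{I,H,T}$ with $|c_I|\le1$. For all $x\in\mathbb T$ and integers $t,\tau\ge0$:*

1. *$|S_{t+\tau}[v](x)-S_t[v](x)|\le C(\tau/n)^{1-s}$.*
2. *If every arc of $\mathcal J$ is at distance at least $W/n$ from $x$, then $|S_t[v](x)|\le CW^{s-1}$.*

*Proof.* Since $\chi$ has bounded variation, $\tau$ consecutive terms of $\Phi_H(x-y)$ sum to at most $C\min(\tau,\|x-y\|_{\mathbb T}^{-1})$ in modulus. Lemma 4.1(3) gives, for every real $\tau>0$,
$$\int_{U_n}\min(\tau,\|x-y\|_{\mathbb T}^{-1})\,dy\le Cn^{s-1}\int_0^\tau\lambda^{-s}\,d\lambda\le C(\tau/n)^{1-s}.$$
This proves (1). In (2), we have $\|x-y\|_{\mathbb T}^{-1}\le n/W$ on the arcs concerned, so the same integral applies with $\tau=n/W$. ∎

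The next lemma replaces a signed sum of packets by a sequence with small entries. It holds for every $E$, with an absolute constant.

**Lemma 5.3 (Balancing).** *Let $v_1,\dots,v_k$ be sequences supported in a common interval contained in $[0,N)$, with $\|v_i\|_\infty\le b$. Let $\bar m\ge\max(k,m(N))$ and $\delta\in(0,1]$. There are signs $\sigma_i$ and a sequence $u$, supported in the same interval, such that*
$$\|u\|_\infty\le Cb\sqrt{\bar m}/\delta,\qquad \Big\|u-\sum_i\sigma_iv_i\Big\|_E\le\delta bN.$$

*Proof.* Normalize $b=1$ and suppose $k\ge3$. We first assign more than a tenth of the signs.

Let $\mu$ be the standard Gaussian measure on $\mathbb C^N=\mathbb R^{2N}$, and put $\lambda^2=4\log(160\bar m/k)$. Cover $E$ by $m(N)$ arcs of length $1/N$. For the centre $x$ of each arc, consider the set
$$\{g:\ \max_t|S_t[g](x)|\le\lambda\sqrt N\}.$$
By the maximal inequality for Gaussian random walks, it has measure at least $1-4\exp(-\lambda^2/4)$. Let $G$ be the intersection of these sets.

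The Gaussian correlation inequality (Royen, 2014) states that $\mu(G_1\cap G_2)\ge\mu(G_1)\mu(G_2)$ for closed convex sets symmetric about the origin. Hence $\mu(G)\ge\exp(-k/20)$. By Lemma 5.1, every $g\in G$ has $\|g\|_E\le8\lambda\sqrt N$.

For $\sigma\in\{\pm1\}^k$, put $X(\sigma)=\sum_i\sigma_iv_i$. Let $r(\sigma)$ retain only the entries of $X(\sigma)$ of modulus greater than $h:=B(k\bar m)^{1/4}$, where $B\ge1$ is chosen below. For uniform signs, $\mathbb E|X_j|^4\le3k^2$. Thus at least $2^{k-1}$ sign vectors satisfy $\|r(\sigma)\|_2^2\le6k^2N/h^2$.

Put $\omega=h/\sqrt{60kN}$. The symmetry of $G$ gives $\mu(G+z)\ge\exp(-\|z\|_2^2/2)\mu(G)$. Therefore $\mu(G+\omega r(\sigma))\ge\exp(-k/10)$ for each of these sign vectors. Some point lies in at least $2^{k-1}\exp(-k/10)>\exp(0.33k)$ of the translates.

A Hamming ball of radius $k/10$ has at most $\exp(0.33k)$ elements. Hence there are $\sigma,\sigma'$, differing in more than $k/10$ places, with $\omega(r(\sigma)-r(\sigma'))\in2G$. Assign the nonzero entries of $(\sigma-\sigma')/2$ as signs. Their signed sum $(X(\sigma)-X(\sigma'))/2$ is a sequence bounded by $h$, plus the remainder $(r(\sigma)-r(\sigma'))/2$. The remainder has $\|\cdot\|_E$ at most
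$$8\lambda\sqrt N/\omega\le C(k/\bar m)^{1/8}N/B.$$

Repeat with the unassigned sequences, keeping $\bar m$ and $B$ fixed, until at most two remain. Give those the sign $+$ and include them in the bounded part. Since $k$ decreases geometrically, the bounded parts total at most $CB\sqrt{\bar m}$, and the remainders total at most $CN/B$. Take $B=C/\delta$. ∎

The central step raises a sum from a small level to level one, without passing near zero anywhere on $E$.

**Proposition 5.4 (One stage).** *Let $E$ be $\nu$-porous. There is $C_0=C_0(\nu)\ge1$ with the following property. For each $\rho\in(0,1/10]$, there are $\varepsilon\in(0,\rho)$, $C_1\ge1$ and an even integer $\Gamma$, depending only on $\nu$ and $\rho$, for which the statement below holds.*

*Let $n\ge1$ be an integer and put $N=\Gamma n$. Let $f$ be supported in $[0,N/2)$, with $\|f\|_E\le1$ and $\rho\le|S[f]|\le1/10$ on $E$. Then there is $u$, supported in $[N/2,N)$, such that for all $x\in E$:*

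1. *$\|u\|_\infty\le C_1/a(n)$;*
2. *$\varepsilon\le|S_t[f+u](x)|\le C_0$ for all $t\ge N/2$;*
3. *$1/2\le|S[f+u](x)|\le2$;*
4. *$|S_{t+\tau}[u](x)-S_t[u](x)|\le\varepsilon/10$ for all $t$ and $0\le\tau\le n/C_1$.*

The proof is in Appendix A.

### 5.2 Winding and the characterization

Fix a smooth probability density supported in $(0,1)$. For a closed arc $I$ of length $\ell$, let $\varphi$ be its rescaling to a probability density on $I$. If $S_N$ has no zero on $I$ and $b>0$, define
$$\Theta(N):=\int\varphi\,\operatorname{Im}\frac{S_N'}{S_N}\,dx,\qquad J_N(y):=\int\varphi(x)\log^+\frac{|S_N(x+iy)|}b\,dx.$$
Thus $\Theta(N)$ is the average rate at which $S_N$ winds along $I$.

**Lemma 5.5 (Growth requires winding).** *The following hold with an absolute constant $C$.*

1. *Suppose $|S_N|>b$ on $I$ and $|S_N|\le Bb$ on $I+i[0,\ell]$. For $0\le y\le y'\le\ell$,*
$$J_N(y)-J_N(y')\le y'|\Theta(N)|+C(y'/\ell)^2\log B.$$
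2. *Suppose $S_N\neq0$ and $|S_{N'}-S_N|\le\kappa|S_N|$ on $I$, where $\kappa<1$. Then $|\Theta(N')-\Theta(N)|\le C\kappa/\ell$.*

*Proof.* The function $U=\log^+(|S_N|/b)$ is continuous and subharmonic, and $0\le U\le\log B$ on the square. In the sense of distributions,
$$J_N''(y)\ge-\int\varphi''(x)U(x+iy)\,dx\ge-C\ell^{-2}\log B.$$
Near $I$ we have $U=\log(|S_N|/b)$, so the Cauchy–Riemann equations give $J_N'(0)=-\Theta(N)$. Thus $J_N(y)+\Theta(N)y+C(y/\ell)^2\log B$ is convex and has derivative zero at $0$. It is therefore nondecreasing, which proves (1).

For (2), the principal argument of $S_{N'}/S_N$ is smooth on $I$ and bounded by $\pi\kappa/2$. Integrate by parts and use $\|\varphi'\|_1\le C/\ell$. ∎

We can now state the main result, which is proved in Appendix B.

**Theorem 5.6.** *For a nonempty compact set $E\subset\mathbb T$, the following are equivalent.*

1. *$E$ is porous.*
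2. *Some complex sequence is steady on $E$.*
3. *Some sequence with values in $\{\pm1,\pm i\}$ is steady on $E$ and satisfies*
$$c\,\frac N{\sqrt{m(N)}}\le|S_N(x)|\le C\,\frac N{\sqrt{m(N)}}\qquad\text{for all }x\in E\text{ and }N\ge N_0.$$

*If $E$ is $\nu$-porous, then $c$, $C$ and $N_0$ can be chosen to depend only on $\nu$.*

By Proposition 4.2, knowing the stopping time in advance could improve the lower bound by at most a constant factor. By Lemma 4.1(1), the sums exceed the noise level $\sqrt N$ by a power of $N$.

The next theorem makes no steadiness assumption. It is proved in Appendix C.

**Theorem 5.7.** *Let $\beta\in(0,1/2]$, and let $q$ satisfy $2q\beta^2>(1+\beta)(2-\beta)$. Suppose that, for some $c_0>0$, there are arbitrarily short arcs $I$ whose points all lie within $c_0|I|^q$ of $E$. Then every sequence with $|w_j|\le1$ satisfies*
$$\min_E|S_N|<N^\beta\qquad\text{for infinitely many }N.$$

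**Example 5.1.** The countable compact set $E=\{0\}\cup\{k^{-1/4}:k\ge2\}$ has $m(N)\asymp N^{4/5}$. The arcs $[0,\ell]$ satisfy the hypothesis with $q=5$ and $\beta=0.48$. So for every choice of weights with $|w_j|\le1$, the minimum of $|S_N|$ on $E$ falls below $N^{0.48}$ infinitely often. A middle-$\alpha$ Cantor set of dimension $4/5$ has covering numbers of the same order. On that set, Theorem 5.6 gives sums of order $N^{3/5}$ at all large times.

**Corollary 5.8.** *For every bounded sequence, the set of $x$ with $\liminf_N\log|S_N(x)|/\log N>0$ is meagre. In particular, it omits some Liouville angle.*

*Proof.* Normalize $|w_j|\le1$. The set lies in the union over $k\ge2$ of the closed sets
$$\{x:\ |S_N(x)|\ge N^{1/k}\text{ for all }N\ge k\}.$$
By Theorem 5.7, none of these contains an arc. The Liouville angles form a dense $G_\delta$ set, so they are not meagre. ∎

### 5.3 Eigenvalue estimation

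We insert the new weights into the estimator of Ohnishi et al.

> **Algorithm 1: Eigenvalue estimation on a porous set**
>
> **Input:** weights $(w_j)$ from Theorem 5.6(3).
>
> 1. Draw independent uniform unit vectors $\tilde x_1,\dots,\tilde x_d$. Set $A_0=A_1=0\in\mathbb C^{d\times d}$.
> 2. Write each time as $t=2d^2j+2d(k-1)+pd+l$, with $j\ge0$, $p\in\{0,1\}$ and $1\le k,l\le d$. Pull $\tilde x_k$ and add $w_jr_t$ to the $(k,l)$ entry of $A_p$.
> 3. After any number $N$ of complete cycles, form $\hat A_0$ by deleting the singular values of $A_0$ below $\sqrt N\log N$.
>
> **Output:** $A_1\hat A_0^\dagger$, where $\dagger$ denotes the Moore–Penrose inverse.

**Theorem 5.9.** *Let $E$ be porous, and suppose Assumptions 1 and 2 hold. For almost every choice of arms, there is a matrix $A$ whose nonzero eigenvalues are $e(d\alpha_1),\dots,e(d\alpha_{d_0})$ and which has the following property. For each $\delta\in(0,1)$ and each sufficiently large $N$, with probability at least $1-\delta$,*
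$$\|A_1\hat A_0^\dagger-A\|\le C(1+R)\sqrt{\frac{m(N)\log(2/\delta)}N}.$$
*Here $C$ depends on $\nu$, $M$, $\theta$ and the arms.*

The proof is in Appendix D. For finite $E$, we recover the rate $N^{-1/2}$ of Ohnishi et al. Since $2d^2\,\mathrm{Bad}(b)\subset\mathrm{Bad}(b/2d^2)$, one sequence of weights also serves all $d$-dimensional systems whose angles lie in $\mathrm{Bad}(b)$.

## 6 Discussion and conclusion

Porosity is the exact condition for a steady nonvanishing exponential sum to exist. When it holds, the sum can have optimal size at all large times. Three limitations suggest further work.

**Sums that are not steady:** We have not characterized the sets on which a bounded sequence can merely satisfy $\min_E|S_N|/\sqrt N\to\infty$. Porosity is sufficient. Example 5.1 shows that neither countability nor box dimension below one is sufficient.

**Other estimators:** Proposition 4.2 and Theorem 5.7 concern a single running sum. They are not lower bounds for learners that store their observations or keep earlier values of the sums.

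**Explicit weights:** Our construction uses a pigeonhole argument, and its constants are poor. We give no efficient procedure for computing the weights and report no simulations. An explicit sequence for the middle-third Cantor set would be of interest.

## References

- J.-M. Aubry. On the rate of pointwise divergence of Fourier and wavelet series in $L^p$. *J. Approx. Theory* 138, 2006.
- P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe and M. Tiba. Flat Littlewood polynomials exist. *Ann. of Math.* 192, 2020.
- F. Bayart and Y. Heurteaux. Multifractal analysis of the divergence of Fourier series. *Ann. Sci. Éc. Norm. Supér.* 45, 2012.
- F. Bayart and Y. Heurteaux. Multifractal phenomena and packing dimension. *Rev. Mat. Iberoam.* 35, 2019.
- S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* 44, 1996.
- T. Erdélyi. The sequence of partial sums of a unimodular power series is not ultraflat. arXiv:2504.19336, 2025.
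- A. Giannopoulos. On some vector balancing problems. *Studia Math.* 122, 1997.
- J.-P. Kahane. Sur les polynômes à coefficients unimodulaires. *Bull. London Math. Soc.* 12, 1980.
- K. de Leeuw, J.-P. Kahane and Y. Katznelson. Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris* 285, 1977.
- H. L. Montgomery and R. C. Vaughan. The large sieve. *Mathematika* 20, 1973.
- M. Ohnishi, I. Ishikawa, Y. Kuroki and M. Ikeda. Dynamic structure estimation from bandit feedback using nonvanishing exponential sums. *Trans. Mach. Learn. Res.*, 2024. arXiv:2206.00861.
- OpenAI. Ultraflat real Littlewood polynomials. Preprint, github.com/openai/math, 2026.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.
- J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 1985.
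- P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT* 13, 1973.

## A Proof of Proposition 5.4

We build a main sequence $v$ on $[3N/4,N)$ and a small perturbation $p$ on $[N/2,3N/4)$. The perturbation comes first in time but is chosen second. Constants written $C$ depend only on $\nu$.

**Parameters.** By (5.1), fix an integer $K=K(\nu)$ such that $\Phi_{Kn}$ has mass at most $1/10$ outside $\|x\|_{\mathbb T}<\nu/(6n)$. Let $\varepsilon$ be sufficiently small in terms of $\nu$ and $\rho$. Put
$$\gamma=\frac{(1-s)^3}2,\qquad W=\varepsilon^{-(1-s)/2},\qquad r=W^{s-1},\qquad Q=\varepsilon^{-1/(1-s)},\qquad D=\varepsilon^{-\gamma/4}.$$
These satisfy
$$\varepsilon\le r\le1,\qquad r^{1-s}=\varepsilon^\gamma,\qquad W\varepsilon^{1-s}\le\varepsilon^\gamma,\qquad Q^{s-1}=\varepsilon.$$

Each arc of $\mathcal I_n$ has at most $CQ$ others within distance $2Q/n$. Colour the arcs greedily with $P=\lceil CQ\rceil+1\ge Q$ colours, so that arcs of the same colour are more than $2Q/n$ apart. Set $\Gamma=8PK$, and note that $\Gamma\ge D$.

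**The main sequence.** Divide $[3N/4,N)$ into $P$ slots of length $2Kn$, one for each colour. Let $T_I$ be the centre of the slot of $I$, and put
$$v=\sum_{I\in\mathcal I_n}\sigma_Iv^{I,Kn,T_I}.$$
Choose the signs by Lemma 5.3 with
$$b=1/n,\qquad \bar m=C\Gamma m(n),\qquad \delta=\varepsilon/(100\Gamma). \tag{A.1}$$
The lemma also gives $u'$, supported in $[3N/4,N)$, with $\|u'-v\|_E\le\varepsilon/100$ and $\|u'\|_\infty\le C_1/a(n)$.

The functions $\psi_I=\Phi_{Kn}*1_I$ are nonnegative and sum to at most one. At each point of $E$, one of them is at least $9/10$. Hence
$$4/5\le|S[v]|\le1\quad\text{on }E. \tag{A.2}$$
At any time, the completed slots contribute at most one in modulus. By Lemma 5.2(1), the current slot contributes at most $C$. Thus $\|v\|_E\le C$.

**The swept area is small.** Fix $J\in\mathcal I_{N/D}$, so that $|J|\le D/N\le1/n$. Put $T_*=5N/8$, and define
$$F_t(x)=e(-T_*x)\big(S[f](x)+S_t[v](x)\big),\qquad Z_J=\{F_t(x):\ x\in E\cap J,\ 3N/4\le t\le N\}.$$
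By Lemma 5.1, each $F_t$ is $CN$-Lipschitz on $E$.

Call a slot *near* if one of its arcs is within $W/n$ of $J$. There are at most $CW$ near slots. Fix $x\in E\cap J$ and consider the values $S_t[v](x)$.

- The values at the ends of the slots are the vertices of a polygonal path of length at most $\sum_I\psi_I(x)\le1$. During a slot that is not near, the sum stays within $Cr$ of a vertex, by Lemma 5.2(2). All these values are covered by $C/r$ discs of radius $Cr$.
- In a near slot, at most one arc is within $Q/n$ of $x$. Its packet traces a polygonal path of length at most $2K$. The other packets of the slot contribute at most $CQ^{s-1}=C\varepsilon$ together. So the values in all near slots are covered by $CW/\varepsilon$ discs of radius $C\varepsilon$.

For fixed $x$, passing from $S_t[v](x)$ to $F_t(x)$ is an isometry of the plane. By Lemma 4.1(1), the set $E\cap J$ has an $(r/N)$-net of at most $CDr^{-s}$ points, and an $(\varepsilon/N)$-net of at most $CD\varepsilon^{-s}$ points. Use the first net for slots that are not near and the second for near slots. The Lipschitz bound then shows that the $3\varepsilon$-neighbourhood of $Z_J$ has area at most
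$$CD\big(r^{1-s}+W\varepsilon^{1-s}\big)\le C\varepsilon^{3\gamma/4}.$$

The disc of radius $1/D$ has area $\pi\varepsilon^{\gamma/2}$, which is more than twice this bound when $\varepsilon$ is small. We can therefore choose $\zeta_J$, with $|\zeta_J|\le1/D$, such that both $\zeta_J$ and $-\zeta_J$ are at distance at least $3\varepsilon$ from $Z_J$.

**The perturbation.** Put
$$p=\sum_{J\in\mathcal I_{N/D}}\sigma'_J\,\zeta_J\,v^{J,N/8,T_*}.$$
Since either sign is admissible for each $J$, we may choose the signs by Lemma 5.3, again with the parameters (A.1). We obtain $u''$, supported in $[N/2,3N/4)$, with $\|u''-p\|_E\le\varepsilon/100$ and $\|u''\|_\infty\le C_1/a(n)$.

Lemma 5.2(1), applied at scale $N/D$, gives
$$\|p\|_E\le CD^{-1}D^{1-s}\le\rho/4.$$
For $x\in E\cap J$, Lemma 4.1(2) and (5.1) with $q=8/\gamma$ give
$$|S[p](x)-\sigma'_J\zeta_J\,e(T_*x)|\le CD^{-8/\gamma}=C\varepsilon^2\le\varepsilon.$$

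**Conclusion.** Let $x\in E\cap J$. For $N/2\le t\le3N/4$, we have $|S_t[f+p+v](x)|\ge3\rho/4\ge2\varepsilon$. For $t\ge3N/4$,
$$|S_t[f+p+v](x)|\ge|F_t(x)+\sigma'_J\zeta_J|-\varepsilon\ge2\varepsilon.$$

Set $u=u'+u''$, so that $\|u-p-v\|_E\le\varepsilon/50$. Statement (1) and the lower bound in (2) follow. The bounds on $f$, $p$ and $v$ give the upper bound in (2), with $C_0$ independent of $\rho$. Statement (3) follows from (A.2), because the remaining terms total at most $1/10+\rho/4+\varepsilon/50<3/10$.

Finally, an interval of length $\tau\le n$ meets at most two slots. Applying Lemma 5.2(1) to these slots and to $p$ bounds the increment in (4) by $C(\tau/n)^{1-s}+\varepsilon/25$. Enlarging $C_1$ proves (4). ∎

## B Proof of Theorem 5.6

The implication (3) ⇒ (2) is trivial.

### B.1 Porosity is sufficient

Choose an integer $B$ with $\sqrt{B/2}\ge\max(20,C_0)$. Take the constants of Proposition 5.4 for $\rho=1/(2B)$. Put $n_k=B^k$ and $b_k=a(n_k)/(2C_1)$. By (1.1),
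$$\max(20,C_0)\le b_k/b_{k-1}\le B.$$

We construct sequences $f^{(k)}$, supported in $[0,\Gamma n_k)$, such that
$$\|f^{(k)}\|_\infty\le\tfrac12,\qquad \|f^{(k)}\|_E\le C_0b_k,\qquad b_k/2\le|S[f^{(k)}]|\le2b_k\ \text{ on }E.$$
Start with $f^{(0)}=(b_0,0,0,\dots)$. Given $f^{(k-1)}$, the sequence $f^{(k-1)}/b_k$ satisfies the hypotheses of Proposition 5.4 with $n=n_k$. If $u$ is the resulting sequence, then $f^{(k)}=f^{(k-1)}+b_ku$ has the three required properties.

Let $f$ be the limiting sequence, and let $\Gamma n_{k-1}\le N\le\Gamma n_k$. Then $b_k\asymp a(N)$ by (1.1), and
$$\varepsilon b_k\le|S_N[f]|\le C_0b_k\quad\text{on }E.$$
For $N\ge\Gamma n_k/2$, this is statement (2) of the proposition. For smaller $N$, the sum equals $S[f^{(k-1)}]$, whose modulus is at least $\rho b_k$.

If $0\le N'-N\le N/(C_1\Gamma)$, only stage $k$ contributes between $N$ and $N'$. Statement (4) then gives $|S_{N'}[f]-S_N[f]|\le\varepsilon b_k/10$ on $E$.

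It remains to round the weights. Each $f_j$ lies in the convex hull of $\{\pm1,\pm i\}$. Choose independent $w_j$ in this four-point set with $\mathbb Ew_j=f_j$. By Hoeffding's inequality, for a large absolute constant $C$,
$$\Pr\Big(|S_N[w-f](x)|>C\sqrt{N\log2N}\Big)\le(2N)^{-5}.$$
Take a union bound over all $N$ and over the points $x\in N^{-2}\mathbb Z/\mathbb Z$. The derivative of $S_N[w-f]$ is at most $2\pi N^2$ in modulus. Hence some realization satisfies
$$\max_{\mathbb T}|S_N[w-f]|\le C\sqrt{N\log2N}\qquad\text{for every }N.$$

This error is $o(a(N))$ by Lemma 4.1(1). For large $N$, the sequence $w$ therefore satisfies the two-sided bound in (3), and it satisfies (4.2) whenever $\Lambda\ge C_1\Gamma$. The two-sided bound and (1.1) give (4.1) when $\Lambda$ is large enough. ∎

### B.2 Porosity is necessary

Let $w$ be steady on $E$. In this subsection, constants may depend on $w$ and $E$. Enlarge $N_0$ so that $N_0\ge2\Lambda$, and put $\beta=\log2/\log\Lambda\in(0,1]$. For $x\in E$, we claim that
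$$\max_{u\le t}|S_u(x)|\le C(t/N)^\beta|S_N(x)|\qquad(1\le t\le N,\ N\ge N_0). \tag{B.1}$$
For $u\ge N_0$, apply (4.1) repeatedly to reach the largest $\Lambda^ku\le N$. Then reach $N$ by a bounded number of applications of (4.2). For $u<N_0$, use $\min_E|S_{N_0}|>0$, which holds by compactness. This proves the claim.

Suppose that $E$ is not porous. Let $K\ge2$ be a large integer, and let $\xi>0$ be small in terms of $K$. There is an arc $I'$ containing no gap of length $\xi|I'|/(2N_0)$. Put $t_0=\lceil N_0/|I'|\rceil$, and take a subarc $I$ of length $\ell=1/t_0$. Every $x\in I$ is then within $\xi\ell$ of some $x'\in E$.

Put $T=Kt_0$. For $t\le T$, Lemma 5.1 gives
$$|S_t(x)-S_t(x')|\le4\pi K\xi\max_{u\le t}|S_u(x')|.$$
By (B.1), we may take $\xi$ so small that $4\pi K\xi\le1$ and the right side is at most $|S_t(x')|/100$ for $t_0\le t\le T$. Consequently, for $N,N'\in[t_0,T]$, three facts hold on all of $I$:

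- $S_N$ has no zero;
- (B.1) holds, with a constant independent of $K$;
- (4.2) holds with $3/5$ in place of $1/2$.

*The winding is small.* Lemma 5.1 and (B.1) give $|S_{t_0}'/S_{t_0}|\le Ct_0$ on $I$. We pass from $t_0$ to $T$ by at most $C\log K$ applications of Lemma 5.5(2). Therefore
$$|\Theta(T)|\le Ct_0\log K.$$

*The growth is not small.* Let $0<y\le1$ and $z=\exp(-2\pi y)$. Summation by parts gives
$$S_T(x+iy)=z^{T-1}S_T(x)+(1-z)\sum_{t=1}^{T-1}z^{t-1}S_t(x).$$
The coefficients form a probability distribution on $t\in\{1,\dots,T\}$ with mean at most $1/(1-z)\le C/y$. By (B.1) and concavity,
$$|S_T(x+iy)|\le C(Ty)^{-\beta}|S_T(x)|\qquad(x\in I).$$

Fix $Y$, independent of $K$, with $CY^{-\beta}\le1/2$, and assume $K\ge Y$. Take $b=\frac12\min_I|S_T|$. Then
$$J_T(0)-J_T(Y/T)\ge\log2.$$
Lemma 5.1 and (B.1), applied at a point where the minimum is attained, give $|S_T|\le CKb$ on $I+i[0,\ell]$. Lemma 5.5(1) now yields
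$$\log2\le\frac{CY\log K}K+\frac{CY^2\log K}{K^2}.$$
This is false for large $K$. Hence $E$ is porous. ∎

## C Proof of Theorem 5.7

Suppose that $|S_N|\ge N^\beta$ on $E$ for all $N\ge N_0$. We may assume $N_0^\beta\ge4$. Constants below may depend on $N_0$, $\beta$, $q$ and $c_0$.

The hypothesis on $q$ allows us to choose exponents with
$$\lambda_1>1/\beta,\qquad \lambda_2<q/(2-\beta),\qquad 2\beta\lambda_2>1+\lambda_1. \tag{C.1}$$
Since $\beta\le1/2$, we have $\lambda_2>\lambda_1>2$. Take one of the given arcs $I$, and let its length $\ell$ tend to zero. Put $N_1=\lceil\ell^{-\lambda_1}\rceil$. Let $N_2$ be the largest number of the form $2^kN_1$ not exceeding $\ell^{-\lambda_2}$.

We have $|S_N'|\le\pi N^2$ and $N_2^{2-\beta}\ell^q\to0$. So for small $\ell$,
$$|S_N|\ge N^\beta/2\quad\text{on }I\qquad(N_0\le N\le N_2).$$
In this range, $|S_{N+1}-S_N|\le2N^{-\beta}|S_N|$ on $I$. Summing Lemma 5.5(2), starting from $|\Theta(N_0)|\le\pi N_0^2$, gives
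$$|\Theta(N)|\le CN^{1-\beta}/\ell.$$

Take $b=1$, and put $y_N=(\log N)/N$. For $N\ge N_1$, we have $y_{2N}\le y_N\le\ell$. Also $|S_N|\le N$ in the upper half-plane. Define
$$\epsilon_N=C(\log N)^3\Big(\frac1{N^\beta\ell}+\frac1{(N\ell)^2}\Big).$$
Lemma 5.5(1) gives
$$J_{2N}(y_{2N})-J_{2N}(y_N)\le\epsilon_N\quad(N_1\le N\le N_2/2),\qquad J_{N_2}(0)-J_{N_2}(y_{N_2})\le\epsilon_{N_2}.$$

At height $y_N$, we have $|S_{2N}-S_N|\le N^{1-2\pi}$. Since $\log^+$ is $1$-Lipschitz, $J_{2N}(y_N)\le J_N(y_N)+N^{-5}$. Add these inequalities over $N=N_1,2N_1,\dots,N_2/2$. Because $\lambda_1\beta>1$, the errors sum to $o(1)$. Thus
$$\beta\log N_2-\log2\le J_{N_2}(0)\le J_{N_1}(y_{N_1})+o(1).$$

On the other hand, $\log^+|z|\le\frac12\log(1+|z|^2)$ and $\varphi\le C/\ell$. Jensen's inequality and Parseval's identity give
$$J_{N_1}(y_{N_1})\le\tfrac12\log(1+CN_1/\ell).$$
Divide by $\log(1/\ell)$ and let $\ell\to0$. We obtain $2\beta\lambda_2\le1+\lambda_1$, which contradicts (C.1). ∎

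## D Proof of Theorem 5.9

Define $X\in\mathbb C^{d\times d_0}$ and $Y\in\mathbb C^{d_0\times d}$ by
$$X_{kb}=e(2d(k-1)\alpha_b)\,\tilde x_k^\top\theta_b,\qquad Y_{bl}=e(l\alpha_b).$$
Put $\Delta=\operatorname{diag}(e(d\alpha_b))$ and $\Sigma_N=\operatorname{diag}(S_N(2d^2\alpha_b))$.

The Vandermonde matrix $Y$ has rank $d_0$. Since the $\theta_b$ are linearly independent, a new row of $X$ annihilates a given nonzero vector with probability zero. Each row therefore raises the rank until it reaches $d_0$, almost surely.

After $N$ cycles,
$$A_p=B_p+\mathcal E_p,\qquad B_p=X\Sigma_N\Delta^pY\qquad(p=0,1),$$
where $\mathcal E_p$ collects the noise and the decaying part of the trajectory. The decaying part contributes $O(1)$. By the Azuma–Hoeffding inequality and a union bound over the entries, with probability at least $1-\delta$,
$$\max_p\|\mathcal E_p\|\le\epsilon:=C(1+R)\sqrt{N\log(2/\delta)}.$$

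By Theorem 5.6, the $d_0$ nonzero singular values of $B_0$ and of $B_1$ have order $a(N)\ge cN^{1-s/2}$. For large $N$, the threshold $\sqrt N\log N$ therefore retains exactly $d_0$ singular values of $A_0$. It follows that $\|\hat A_0-B_0\|\le2\epsilon$ and $\|\hat A_0^\dagger\|\le C/a(N)$.

For matrices $F,G$ of equal rank, $\|F^\dagger-G^\dagger\|\le2\|F^\dagger\|\,\|G^\dagger\|\,\|F-G\|$ (Wedin, 1973). Hence
$$\|A_1\hat A_0^\dagger-B_1B_0^\dagger\|\le\|\mathcal E_1\|\,\|\hat A_0^\dagger\|+\|B_1\|\,\|\hat A_0^\dagger-B_0^\dagger\|\le C\epsilon/a(N).$$

Finally, $B_0^\dagger=Y^\dagger\Sigma_N^{-1}X^\dagger$. So $A:=B_1B_0^\dagger=X\Delta X^\dagger$ does not depend on $N$, and its nonzero eigenvalues are those of $\Delta$. ∎
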